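# Linear Convergence of a Rank-Based Multi-Gradient Algorithm for Convex Black-Box Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-gradient methods approach the Pareto front by steps that improve all objectives. Their known linear rates rely on smoothness and growth conditions, and deteriorate with conditioning. The black-box method ASMG of Ye et al. (2024) takes such steps on the parameters of a Gaussian, and was observed to converge linearly on non-smooth problems. We prove linear convergence for a variant, Q-ASMG, which keeps the minimum-norm weights, ranks the samples separately for each objective, and slowly adapts and inflates a full covariance matrix.

For any number $m$ of noise-free convex objectives on $\mathbb R^d$ and any initial Gaussian, the following holds with high probability. No objective's upper quartile ever increases. If the set of points that meet the initial quartiles is bounded, the objective values of the mean converge to those of a single Pareto optimal point. The error in every objective decays as $e^{-\rho t}$, where $1/\rho=O(d^3\log^{3/2}(2d))$ depends only on $d$. Neither smoothness nor strong convexity is assumed. An iteration uses $\tilde O(d^3)$ samples, with logarithmic dependence on $m$.

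With a constant step size, we also obtain a linear rate for weak Pareto optimality within a given ball, for Lipschitz quasi-convex objectives without plateaus. Two planar examples show that a diagonal covariance matrix is not enough.

## 1 Introduction

Multi-objective optimization (MOO) asks for a good compromise among several objectives,

$$\min_{x\in\mathbb R^d}F(x):=\big(F_1(x),\dots,F_m(x)\big).\tag{1}$$

Minimizing a weighted sum chosen in advance may make one objective worse than it was at the start. The multiple gradient descent algorithm (MGDA) avoids this by following the shortest convex combination of the gradients, which is a descent direction for all objectives (Fliege & Svaiter, 2000; Désidéri, 2012). On smooth convex problems its rate is $O(1/t)$. Linear rates need strong convexity or a similar condition, and depend on the condition number (Fliege et al., 2019; Tanabe et al., 2023). MGDA can also stop at a dominated point, such as $(0,1)$ for $F(x)=(x_1^2,x_2^2)$.

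For objectives that can only be evaluated, Ye et al. (2024) proposed ASMG, which applies MGDA to the mean and the diagonal covariance of a Gaussian search distribution. Their experiments show approximately linear convergence on non-smooth problems. Their convex theorem gives an $O(\log T/T)$ bound on a weighted average of objective gaps. It assumes strongly convex smoothed objectives and bounded iterates. It also assumes that every Monte Carlo estimate of a covariance gradient is positive semi-definite, which convexity does not imply: for an affine objective, that estimate is symmetric about zero.

This raises the question of whether covariance adaptation can make a multi-gradient method converge linearly under convexity alone. Three difficulties come from having several objectives. The weights change, so no fixed function is being minimized. Conflicting gradients can cancel almost exactly, so sampling error can hide the common descent direction. Finally, the region in which all objectives improve can become arbitrarily thin near the Pareto set, even when each objective is perfectly conditioned.

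We give a positive answer with a modification of ASMG that we call Q-ASMG. It replaces the expectation of each objective by its upper quartile. The covariance parts of the resulting gradients have traces bounded below by an absolute constant, so no weights can cancel them. Part of the guaranteed improvement is then spent on enlarging the Gaussian, which makes it fit the region of common improvement. For convex objectives, when that region is initially bounded, we show that with high probability there is a Pareto optimal point $x^*$ such that the means $\mu_t$ satisfy

$$|F_i(\mu_t)-F_i(x^*)|\le A\,\Delta_i\,e^{-\rho t}\quad\text{for all }i\text{ and }t,\qquad 1/\rho=O\big(d^3\log^{3/2}(2d)\big).$$

Here $\Delta_i$ is the largest gain in $F_i$ available in the initial region. The factor $A$ is a small power of the radius of that region, measured in the initial covariance.

Our contributions are the following.

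1. We give a rank-based form of ASMG in which, with high probability, no objective's quartile ever increases (Theorem 4.2). The weights and the step use the same samples, and no momentum is needed to correct their bias.
2. For convex objectives with a bounded initial region, we prove the linear rate above for the last iterate (Theorems 4.3 and 4.4). For quasi-convex objectives without plateaus, we prove a linear rate relative to an initial ellipsoid (Theorem 4.5).
3. We show that the diagonal update of ASMG, with exact expectations, can fail on a convex problem. We also show that every diagonal method with bounded KL steps and non-increasing quartiles can be slow on two isotropic quadratics (Propositions 4.6 and 4.7).

The positive results concern Q-ASMG with exact function values. Its populations and constants are far larger than those used in practice, and we report no experiments.

**Notation and Symbols.** The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Inequalities between vectors are componentwise. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The vector $z$ is standard Gaussian in $\mathbb R^d$, and $P$ is its law.

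## 2 Background

### 2.1 Multi-Objective Optimization

**Definition 2.1.** A point $y$ *dominates* $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. A point is *Pareto optimal* if no point dominates it. It is *weakly Pareto optimal* if no point is strictly better in every objective.

Weak optimality allows one objective to be at its minimum while the others could still be improved at no cost. Our convex result concerns Pareto optimality itself.

### 2.2 Gaussian Search Distributions

Let the search distribution be $p_t=\mathcal N(\mu_t,\Sigma_t)$ with $\Sigma_t\succ0$. We use the whitened coordinates $x=\mu_t+\Sigma_t^{1/2}z$. For a function $f$ of $z$, put

$$g=\mathbb E[f(z)\,z],\qquad H=\mathbb E[f(z)(zz^\top-I)].\tag{2}$$

If the law of $z$ is changed to $\mathcal N(w,(I+B)^{-1})$, the expectation of $f$ changes to first order by $g^\top w-\frac12\langle H,B\rangle$. The natural gradient step of size $\beta$ is $w=-\beta g$, $B=\beta H$ (Wierstra et al., 2014; Lyu & Tsang, 2021).

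ASMG estimates one pair $(g_i,H_i)$ from the values of each $F_i$, and keeps only the diagonal of $H_i$. It minimizes $\|\sum_i\lambda_ig_i\|^2+\frac12\|\sum_i\lambda_iH_i\|_F^2$ over the simplex and averages the minimizer with earlier weights. It then takes the natural gradient step for the weighted pair.

## 3 Methodology

Section 3.1 introduces the quantities that Q-ASMG decreases, and Section 3.2 gives the update.

### 3.1 Quartile Objectives

With raw values, there is no lower bound on the minimum norm. For $F_{1,2}(x)=\pm x_1+\xi x_2$ and $p_t=\mathcal N(0,I)$, both matrices $H_i$ vanish and the minimum norm is $|\xi|$, although each gradient has norm at least one.

We work instead with the upper quartiles and the set of points that meet all of them:

$$q_i^t=\min\Big\{c:\Pr_{x\sim p_t}[F_i(x)\le c]\ge\tfrac34\Big\},\qquad \mathcal D_t=\{y:F(y)\le q^t\}.\tag{3}$$

Iteration $t$ tries to decrease all $m$ probabilities $\Pr[F_i(x)>q_i^t]$, with the thresholds held fixed. In (2), $f$ is then the indicator of the complement of a convex set. Such indicators have the following properties, proved in Appendix A.

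**Proposition 3.1.** *Let $K\ne\mathbb R^d$ be closed and convex, with $P(K)=\Phi(a)$ and $a>0$. Let $g,H$ be given by (2) with $f=\mathbf 1_{K^c}$.*

*(a) $K$ contains the closed ball of radius $a$ about the origin.*

*(b) $\operatorname{tr}H\ge a\phi(a)$.*

*(c) For $y\in K\setminus\{0\}$, $u=y/\|y\|$ and $\Lambda>0$, we have $g^\top y\le\operatorname{tr}H$ and*

$$u^\top Hu\le-\Lambda\,u^\top g+\frac{2\Lambda}{\|y\|}\operatorname{tr}H+2\Phi(-\Lambda).\tag{4}$$

Part (b) says that shrinking the Gaussian helps every objective by a definite amount, however much the objectives conflict. Inequality (4) is affine in $(g,H)$, so it passes to every convex combination of gradients. If the combined mean gradient is small, the combined covariance gradient contracts very little in the direction of any distant point of $\mathcal D_t$.

### 3.2 Update Formulations

Fix a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C$. Set

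$$\Lambda=\sqrt{2\ln(100d)},\qquad R=400d\Lambda,\qquad \eta=4/R^2,\qquad \kappa=200d\eta,\tag{5}$$

$$N_t=\Big\lceil C(R\ln R)^2\big(d+\ln(m(t+1)/\delta)\big)\Big\rceil.\tag{6}$$

Draw $N_t$ independent samples $x_j=\mu_t+\Sigma_t^{1/2}z_j$. Let $\hat q_i$ be the $\lceil3N_t/4\rceil$-th smallest of the values $F_i(x_j)$, and put

$$\hat g_i=\frac1{N_t}\sum_{j:F_i(x_j)>\hat q_i}z_j,\qquad \hat H_i=\frac1{N_t}\sum_{j:F_i(x_j)>\hat q_i}(z_jz_j^\top-I),\qquad \tau_i=\operatorname{tr}\hat H_i.\tag{7}$$

Call objective $i$ *active* if $\tau_i\ge1/10$. This test is needed only for objectives that are constant on most of the Gaussian. The weights solve the following quadratic program over the simplex on the active objectives:

$$\omega_t=\min_\lambda\ \|\bar g\|^2+\frac\kappa2\|\bar H\|_F^2,\qquad \bar g=\sum_i\lambda_i\frac{\hat g_i}{\tau_i},\quad \bar H=\sum_i\lambda_i\frac{\hat H_i}{\tau_i}.\tag{8}$$

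With the minimizing pair $(\bar g,\bar H)$, the update is

$$\mu_{t+1}=\mu_t-\beta_t\Sigma_t^{1/2}\bar g,\qquad \Sigma_{t+1}^{-1}=\Sigma_t^{-1/2}\big((1-\eta)I+\kappa\beta_t\bar H\big)\Sigma_t^{-1/2}.\tag{9}$$

If no objective is active, the terms containing $\beta_t$ are omitted. The factor $\kappa$ makes the covariance learn more slowly than the mean, and the factor $1-\eta$ inflates it.

Since $\operatorname{tr}\bar H=1$, we have $\omega_t\ge\kappa/(2d)=100\eta$. We consider two step sizes:

$$\text{adaptive: }\ \beta_t=\eta/\omega_t,\qquad\qquad\text{constant: }\ \beta_t=1/100.\tag{10}$$

Both satisfy $\eta/\omega_t\le\beta_t\le1/100$. To first order, the gradient step lowers the estimated probability for objective $i$ by at least $\beta_t\omega_t\tau_i$, while the inflation raises it by $\eta\tau_i/2$. The adaptive rule takes the shortest step whose gain is at least twice this loss.

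**Algorithm 1** The Q-ASMG Method

> **Require:** $\mu_0$, $\Sigma_0\succ0$, $\delta$, and one of the rules (10).
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Draw $N_t$ samples from $\mathcal N(\mu_t,\Sigma_t)$ and rank them under each objective.
> 2. Compute $\hat g_i,\hat H_i,\tau_i$ by (7).
> 3. Solve (8) and choose $\beta_t$ by (10).
> 4. Update by (9), and abort if the new matrix is not positive definite.

Applying a different strictly increasing function to each objective leaves the run unchanged. The results below therefore also cover such transformations of the stated objectives.

## 4 Convergence Analysis

The proofs for this section are in Appendix C. Write

$$r_t(y)=\|\Sigma_t^{-1/2}(y-\mu_t)\|,\qquad \mathcal E_t(s)=\{y:r_t(y)\le s\}.$$

**Assumption 4.1.** Each $F_i:\mathbb R^d\to\mathbb R$ has closed convex sublevel sets, and $\{F_i=c\}$ has Lebesgue measure zero for every $c>\inf F_i$.

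Every convex function satisfies this assumption, because such a level set is the boundary of a convex set. Our first result is that all objectives improve together.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and use either step size. With probability at least $1-\delta$, Algorithm 1 never aborts and, for all $t$ and $i$,*

$$\mathcal E_t(2/3)\subseteq\mathcal D_t,\qquad \Pr_{x\sim p_{t+1}}[F_i(x)\le q_i^t]\ge\frac34+\frac1{25R^2}.\tag{11}$$

*In particular, $F(\mu_t)\le q^t$, $q^{t+1}\le q^t$ and $\mathcal D_{t+1}\subseteq\mathcal D_t$.*

### 4.1 Convex Cases

Set $\rho=1/(25R^3)$.

**Theorem 4.3.** *Let $F_1,\dots,F_m:\mathbb R^d\to\mathbb R$ be convex. Run Algorithm 1 with the adaptive step size from any $\mu_0$ and $\Sigma_0\succ0$. With probability at least $1-\delta$, the conclusions of Theorem 4.2 hold and, for all $t$, all $y\in\mathcal D_t$ and all $i$,*

$$r_t(y)\le\max\big\{R,\ e^{-t/(2R^2)}r_0(y)\big\},\tag{12}$$

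$$q_i^t-F_i(y)\le\max\{1,r_0(y)\}^{1/R}\,e^{-\rho t}\,\big(q_i^0-F_i(y)\big).\tag{13}$$

Every point that dominates $\mu_t$ lies in $\mathcal D_t$. Thus (13) bounds the improvement that such a point can offer in each objective separately. This leads to our main result.

**Theorem 4.4.** *In the setting of Theorem 4.3, suppose that $\mathcal D_0$ is bounded, as it is when at least one objective has bounded sublevel sets. Put*

$$\bar r=\max\Big\{1,\max_{y\in\mathcal D_0}r_0(y)\Big\},\qquad A=\bar r^{\,1/R},\qquad \Delta_i=q_i^0-\min_{y\in\mathcal D_0}F_i(y).$$

*With probability at least $1-\delta$, there is a Pareto optimal point $x^*$, depending on the run, such that $F(x^*)\le q^0$ and*

$$|F_i(\mu_t)-F_i(x^*)|\le A\Delta_ie^{-\rho t}\qquad\text{for all }t\text{ and }i.\tag{14}$$

*If some objective $F_k$ is $c$-strongly convex, then also $\|\mu_t-x^*\|^2\le8A\Delta_ke^{-\rho t}/c$.*

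All objectives therefore reach relative accuracy $\epsilon$ within

$$\big\lceil25R^3\ln(1/\epsilon)+25R^2\ln\bar r\big\rceil$$

iterations. Conditioning and initialization enter only through $\ln\bar r$, and $m$ enters only through the logarithm in (6).

If $\Sigma_0=\sigma^2I$ and $\sigma\to0$, then $q^0\to F(\mu_0)$. The limit can thus be made at least as good as the starting point in every objective, up to any prescribed slack. The price is $O(R^2\log(1/\sigma))$ further iterations.

The theorems also identify what the covariance learns. By (11) and (12),

$$\mathcal E_t(2/3)\subseteq\mathcal D_t\subseteq\mathcal E_t(R)\qquad\text{for }t\ge2R^2\ln\bar r.$$

The ratio of these radii is optimal up to a factor $O(\sqrt{\log(2d)})$. Indeed, $d+1$ affine objectives can make $\mathcal D_t$ a simplex, for which the ratio is at least $d$.

### 4.2 Quasi-Convex Cases

For quasi-convex objectives we measure progress by volume. The comparison is now restricted to the initial ellipsoid $\mathcal E_0(R)$.

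**Theorem 4.5.** *Suppose Assumption 4.1 holds and every level set of every objective has measure zero. Run Algorithm 1 with the constant step size. With probability at least $1-\delta$, for all $t$,*

$$\operatorname{vol}\{y\in\mathcal E_0(R):F(y)\le F(\mu_t)\}\le e^{-dt/R^2}\operatorname{vol}\mathcal E_0(R).\tag{15}$$

*Suppose also that $\Sigma_0=(D/R)^2I$ and that each $F_i$ is $L_i$-Lipschitz on the ball of radius $D$ about $\mu_0$. On the same event, for $t\ge1$, no point $y$ of this ball satisfies*

$$F_i(y)<F_i(\mu_t)-2L_iD\,e^{-t/R^2}\quad\text{for all }i.$$

### 4.3 Diagonal Covariance Matrices

The diagonal update of ASMG can fail on a pair of rotated and shifted $\ell_1$ norms.

**Proposition 4.6.** *Let $F_{1,2}(x)=|x_1-x_2|+|x_1+x_2\mp1|$, $\mu_0=(10,10)$ and $\Sigma_0=I$. Run Algorithm 1 of Ye et al. (2024) with exact expectations in place of its Monte Carlo estimates, arbitrary weights in the simplex, and arbitrary step sizes $\beta_t\in[0,1]$. Then $F_i(\mu_t)>F_i(0)+2$ for both objectives and all $t$.*

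The next result applies to every diagonal method that takes bounded steps and does not worsen the quartiles. Each objective is perfectly conditioned, so the difficulty comes entirely from their conflict.

**Proposition 4.7.** *Let $a=(1,1)/\sqrt2$, $b=(1,-1)/\sqrt2$ and $F_{1,2}(x)=\|x\mp a\|^2$. For $0<h\le1/2$, let $\mu_0=hb$ and $\Sigma_0=h^4I$. Consider any sequence of Gaussians with diagonal covariances, $\mathrm{KL}(p_{t+1}\|p_t)\le1$ and $q^t\le q^0$. For every $t\le1/(12h)$, some point improves on $\mu_t$ by at least $h^2/4$ in both objectives.*

From the same start, Theorem 4.3 shows that Q-ASMG leaves no such point after $O(\log(1/h))$ iterations, with probability at least $1-\delta$.

## 5 Related Works

**Multi-gradient methods.** Beyond the rates cited in Section 1, multi-objective Newton methods converge locally superlinearly under strong convexity (Fliege et al., 2009). Hu et al. (2026) obtain sublinear rates for a broad class of aggregation rules on smooth problems. Sampled gradients bias the minimum-norm direction. Existing analyses control this with growing batches, momentum or tracking, and give sublinear rates (Liu & Vicente, 2021; Zhou et al., 2022; Fernando et al., 2023; Chen, 2026). We know of no earlier minimum-norm method with a linear rate that depends only on $d$ for general convex objectives.

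**Black-box methods.** Custódio et al. (2021) bound the complexity of multi-objective direct search polynomially in $1/\epsilon$. Igel et al. (2007) brought covariance adaptation to MOO. Beume et al. (2010) proved linear rates for certain (1+1) algorithms on restricted problem classes by reduction to one objective. For one objective, linear convergence with covariance adaptation has been proved on convex quadratics and their monotone transformations (Glasmachers & Krause, 2022; Gissler, 2024). Recent work treats smooth local minima (Gissler, 2026) and discrete-time natural gradient updates on quadratics (Kimura & Akimoto, 2026).

Cutting-plane methods minimize a convex scalarization with $\tilde O(d^2)$ evaluations (Protasov, 1996; Lee et al., 2018), far fewer than Q-ASMG uses. We do not improve that query complexity. Our results concern what adaptive weights and natural gradient steps can guarantee from rankings.

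**Sources of the ingredients.** The quadratic program and the form of the update come from Ye et al. (2024). Quantile weights and quantile improvement are part of information-geometric optimization (Akimoto & Ollivier, 2013; Ollivier et al., 2017). Reducing variance along bad samples is the idea of active covariance adaptation (Jastrebski & Arnold, 2006). Enlarging a Gaussian at a fixed hitting probability goes back to Kjellström & Taxén (1981).

Division by $\tau_i$ resembles the curvature scaling of Chen et al. (2023), and the adaptive step is of the type introduced by Polyak (1969). Lattimore & György (2023) track the Mahalanobis distance to a minimizer under a slow covariance update in bandit convex optimization. The nested sets $\mathcal D_t$ recall the method of centres (Huard, 1967). The volume argument for Theorem 4.5 is that of the ellipsoid method (Nemirovski & Yudin, 1983).

## 6 Conclusion

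With quartile objectives and a slowly adapted full covariance, minimum-norm weights give linear convergence to a Pareto optimal value. This holds for any number of convex objectives with a bounded initial region, at a rate that depends only on the dimension. It remains open whether small populations suffice, how far the power of $d$ can be reduced, and what survives when evaluations are noisy.

# Appendix

## A Proof of the Result in Section 3.1

We prove Proposition 3.1.

**(a)** Let $x\notin K$. By separation, $K\subseteq\{z:n^\top z\le c\}$ for a unit vector $n$ and some $c<n^\top x$. Then $\Phi(a)\le\Phi(c)$, so $\|x\|>a$.

For the other parts, let $n(z)$ be the outer unit normal, which exists almost everywhere on $\partial K$. Let $\sigma$ be surface measure on $\partial K$ weighted by the standard Gaussian density. For a Lipschitz vector field $V$,

$$\mathbb E\big[\mathbf 1_{K^c}\,(z^\top V-\operatorname{div}V)\big]=\int_{\partial K}V^\top n\,d\sigma.\tag{16}$$

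To obtain (16), apply the divergence theorem to $V$ times the Gaussian density, on the intersection of $K$ with a large ball. Let the radius tend to infinity and use $\mathbb E[z^\top V-\operatorname{div}V]=0$. By convexity,

$$(z-x)^\top n(z)\ge0\qquad\text{for }z\in\partial K,\ x\in K.\tag{17}$$

**(b)** Part (a) and (17) give $z^\top n(z)\ge a$. Taking $V=z$ in (16) gives $\operatorname{tr}H\ge a\,\sigma(\partial K)$. The Gaussian isoperimetric inequality (Borell, 1975) states that $P(K)=\Phi(a)$ implies $\sigma(\partial K)\ge\phi(a)$.

**(c)** Taking $V=z-y$ gives $\operatorname{tr}H-g^\top y\ge0$.

For (4), put $s=u^\top z$ and $\chi(s)=\max\{-\Lambda,\min\{s,\Lambda\}\}$, and take

$$V(z)=z-\frac{\Lambda+\chi(s)}{2\Lambda}\,y.$$

The point subtracted from $z$ lies on the segment $[0,y]\subseteq K$. Hence $V^\top n\ge0$ by (17). Moreover,

$$z^\top V-\operatorname{div}V=\|z\|^2-d-\frac{\|y\|}{2\Lambda}\big(\Lambda s+s\chi(s)-\chi'(s)\big).$$

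Equation (16) therefore gives

$$\mathbb E\big[\mathbf 1_{K^c}\,(s\chi(s)-\chi'(s))\big]\le\frac{2\Lambda}{\|y\|}\operatorname{tr}H-\Lambda u^\top g.$$

Finally, $u^\top Hu=\mathbb E[\mathbf 1_{K^c}(s^2-1)]$, and almost everywhere

$$s^2-1\le s\chi(s)-\chi'(s)+|s|(|s|-\Lambda)_+.$$

The last term is non-negative, and its expectation is $2\Phi(-\Lambda)$ by integration by parts. This proves (4). ∎

## B Technical Lemmas

The lemmas in this section are proved in Appendix D. The first two are facts about Gaussians.

**Lemma B.1.** *Let $S$ be measurable, and let $g,H$ be given by (2) with $f=\mathbf 1_S$. Then $\|g\|^2+\frac12\|H\|_F^2\le\frac14$. If $B$ is symmetric with $\|B\|\le1/4$, the probability of $S$ under $\mathcal N(w,(I+B)^{-1})$ is at most*

$$P(S)+g^\top w-\tfrac12\langle H,B\rangle+\|w\|^2+\|B\|_F^2.$$

**Lemma B.2.** *Let $X\sim\mathcal N(\mu,\Sigma)$ and $\|\Sigma^{-1/2}(y-\mu)\|\le R$. For $0\le s\le1/2$, the total variation distance between the laws of $X$ and $(1-s)X+sy$ is at most $sR$.*

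For the remaining lemmas, suppose Assumption 4.1 holds. Fix an iteration $t$ and use its whitened coordinates. Let

$$K_i=\{z:F_i(\mu_t+\Sigma_t^{1/2}z)\le q_i^t\},$$

and let $g_i,H_i$ be given by (2) with $f=\mathbf 1_{K_i^c}$. Each $K_i$ is closed and convex, with $P(K_i)\ge3/4$.

Put $\varepsilon=1/(5R)=\sqrt\eta/10$. We call the iteration *accurate* if

$$\|\hat g_i-g_i\|\le\varepsilon\quad\text{and}\quad\|\hat H_i-H_i\|\le\varepsilon\qquad\text{for all }i.$$

In that case $|\tau_i-\operatorname{tr}H_i|\le d\varepsilon$. The constants (5) satisfy

$$\Lambda\ge3,\qquad \kappa\Lambda=2/R,\qquad \kappa d\le1/1800,\qquad d\Lambda\varepsilon=1/2000.\tag{18}$$

Write $v=\beta_t\bar g$ and $B=\kappa\beta_t\bar H-\eta I$, with $v=0$ and $B=-\eta I$ if no objective is active. In the present coordinates, $p_{t+1}=\mathcal N(-v,(I+B)^{-1})$.

**Lemma B.3.** *Conditionally on the past, iteration $t$ is accurate with probability at least $1-\delta/(2(t+1)^2)$.*

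**Lemma B.4.** *In an accurate iteration, with either step size, the following hold.*

*(a) $\|v\|\le1/10$ and $\|B\|_F\le\kappa/9$.*

*(b) If some objective is active, then $\zeta:=\beta_t\omega_t\ge\eta$, and*

$$\|v\|\le\sqrt\zeta/10,\qquad \sqrt d\,\|B\|_F\le\sqrt\zeta/10.$$

*(c) If $y\in\bigcap_iK_i$, $\|y\|\ge R/2$ and $u=y/\|y\|$, then*

$$u^\top Bu\le-\frac2R\,u^\top v-\frac35\eta.$$

## C Proof of the Results in Section 4

By Lemma B.4(a), an accurate iteration does not abort. By Lemma B.3 and a union bound over the first inaccurate iteration, all iterations are accurate with probability at least $1-\delta$. Sections C.1–C.4 argue deterministically on this event. In particular, the comparison point $y$ may depend on the whole run.

### C.1 Proof of Theorem 4.2

Since $\Phi^{-1}(3/4)>2/3$, Proposition 3.1(a) shows that every $K_i$ contains the ball of radius $2/3$. This is trivial if $K_i=\mathbb R^d$. Hence $\mathcal E_t(2/3)\subseteq\mathcal D_t$.

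Let $\pi_i\le1/4$ and $\pi_i^+$ be the probabilities of $\{F_i>q_i^t\}$ under $p_t$ and $p_{t+1}$. Lemma B.1 gives

$$\pi_i^+\le\pi_i-g_i^\top v-\tfrac12\langle H_i,B\rangle+\|v\|^2+\|B\|_F^2.\tag{19}$$

Suppose first that $i$ is active. The optimality condition of (8) gives

$$\hat g_i^\top\bar g+\frac\kappa2\langle\hat H_i,\bar H\rangle\ge\tau_i\omega_t.$$

Since $\zeta\ge\eta$ and $\tau_i\ge1/10$, it follows that

$$-\hat g_i^\top v-\tfrac12\langle\hat H_i,B\rangle\le-\tau_i(\zeta-\eta/2)\le-\zeta/20.$$

By Lemma B.4(b) and $\varepsilon\le\sqrt\zeta/10$, removing the hats costs at most

$$\varepsilon\|v\|+\tfrac12\varepsilon\sqrt d\,\|B\|_F\le1.5\,\zeta/100.$$

The last two terms of (19) add at most $2\zeta/100$. Therefore

$$\pi_i^+\le\frac14-\frac{1.5\,\zeta}{100}\le\frac14-\frac\eta{100}=\frac14-\frac1{25R^2}.$$

Now suppose that $i$ is inactive. Then $\operatorname{tr}H_i<1/10+d\varepsilon<1/5$. If $\pi_i\in[1/8,1/4]$, then $a=\Phi^{-1}(1-\pi_i)$ lies in $[0.67,1.16]$, where $a\phi(a)>1/5$. This contradicts Proposition 3.1(b), so $\pi_i<1/8$.

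Lemma B.1 gives $\|g_i\|\le1/2$ and $\|H_i\|_F\le1$. Together with Lemma B.4(a), inequality (19) yields

$$\pi_i^+\le\frac18+\frac1{20}+\frac\kappa{18}+\frac1{100}+\frac{\kappa^2}{81}<\frac15.$$

Thus (11) holds in both cases. The remaining claims follow from (3). ∎

### C.2 Proof of Theorem 4.3

**Distance to the mean.** We first show that every point of $\mathcal D_t$ satisfies

$$r_{t+1}\le\max\Big\{R,\Big(1-\frac1{2R^2}\Big)r_t\Big\}.\tag{20}$$

Let $y$ be the whitened coordinates of the point, and put $r=\|y\|=r_t$. Then $r_{t+1}=\|(I+B)^{1/2}(y+v)\|$.

If $r<R/2$, Lemma B.4(a) gives

$$r_{t+1}\le\sqrt{5/4}\,(R/2+1/10)\le R.\tag{21}$$

Let $r\ge R/2$. With the adaptive step, either $v=0$ or $\zeta=\eta$. In both cases $\|v\|\le1/(5R)$. Lemma B.4(c) gives

$$u^\top Bu\le\frac2{5R^2}-\frac35\eta=-\frac2{R^2}.$$

By the triangle inequality,

$$r_{t+1}\le r\sqrt{1+u^\top Bu}+2\|v\|\le r\Big(1-\frac1{R^2}\Big)+\frac2{5R}.$$

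The right side is at most $R$ when $r\le R$, and at most $(1-1/(2R^2))r$ when $r\ge R$. This proves (20).

Now return to the original coordinates and fix $y\in\mathcal D_t$. By Theorem 4.2, $y\in\mathcal D_s$ for every $s\le t$. Iterating (20) proves (12).

**Progress in each objective.** Let $s<t$, and suppose that $r_{s+1}(y)\le R$. Take $X\sim p_{s+1}$ and put

$$X'=(1-\rho)X+\rho y,\qquad c=(1-\rho)q_i^s+\rho F_i(y).$$

By convexity, $F_i(X)\le q_i^s$ implies $F_i(X')\le c$. Hence (11) gives

$$\Pr[F_i(X')\le c]\ge\frac34+\frac1{25R^2}=\frac34+\rho R.$$

By Lemma B.2, $\Pr[F_i(X)\le c]\ge3/4$. Thus $q_i^{s+1}\le c$, that is,

$$q_i^{s+1}-F_i(y)\le(1-\rho)\big(q_i^s-F_i(y)\big).\tag{22}$$

By (12), $r_{s+1}(y)>R$ is possible only if $s+1<2R^2\ln(r_0(y)/R)$. So (22) holds for all but at most $2R^2\ln\max\{1,r_0(y)\}$ of the indices $s<t$. At the exceptional indices, the non-negative gap $q_i^s-F_i(y)$ does not increase. Since $2\rho R^2\le1/R$, multiplying these inequalities proves (13). ∎

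### C.3 Proof of Theorem 4.4

The sets $\mathcal D_t$ are nested, compact and non-empty. Choose $x^*\in\bigcap_t\mathcal D_t$, so that $F(x^*)\le q^0$. By (13), every $y\in\mathcal D_t$ satisfies

$$0\le q_i^t-F_i(y)\le A\Delta_ie^{-\rho t}.\tag{23}$$

Applying this to $\mu_t$ and to $x^*$ proves (14).

If $F(y)\le F(x^*)$, then $y$ lies in every $\mathcal D_t$. By (23), $F(y)=\lim_tq^t=F(x^*)$. Hence $x^*$ is Pareto optimal.

Finally, the midpoint $y$ of $\mu_t$ and $x^*$ lies in $\mathcal D_t$. If $F_k$ is $c$-strongly convex, then $F_k(y)\le q_k^t-\frac c8\|\mu_t-x^*\|^2$. Inequality (23) gives the last claim. ∎

### C.4 Proof of Theorem 4.5

There are no plateaus, so $P(K_i)=3/4$ for every $i$. By the argument in Section C.1, all objectives are active.

**Containment.** We show that a point of $\mathcal D_t$ with $r_t\le R$ has $r_{t+1}\le R$. Let $y$ be its whitened coordinates and $r=\|y\|$. Inequality (21) covers $r<R/2$, so suppose $R/2\le r\le R$. We have

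$$r_{t+1}^2=r^2+\big(2v^\top y+y^\top By\big)+\big(2v^\top By+v^\top(I+B)v\big).$$

Proposition 3.1(c) gives $\hat g_i^\top y\le\tau_i+\varepsilon(R+d)\le\tau_i+2/5\le5\tau_i$. Hence $v^\top y\le5\beta_t=1/20$. Since $\eta r^2\ge1$ and $0\le2(1-r/R)\le1$, Lemma B.4(c) gives

$$2v^\top y+y^\top By\le2\Big(1-\frac rR\Big)v^\top y-\frac35\eta r^2\le\frac1{20}-\frac35.$$

By Lemma B.4(a) and $\kappa R=2/\Lambda\le2/3$,

$$2v^\top By+v^\top(I+B)v\le\frac{\kappa R}{45}+\frac1{80}<\frac1{20}.$$

Thus $r_{t+1}\le r\le R$. Since the sets $\mathcal D_t$ are nested, induction gives $\mathcal D_t\cap\mathcal E_0(R)\subseteq\mathcal E_t(R)$.

**Volume.** With the constant step, $\operatorname{tr}B=\kappa/100-\eta d=\kappa/200$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\ln\det(I+B)\ge\frac\kappa{200}-\frac{\kappa^2}{81}\ge\frac\kappa{400}=\frac{2d}{R^2}.$$

Therefore $\operatorname{vol}\mathcal E_{t+1}(R)\le e^{-d/R^2}\operatorname{vol}\mathcal E_t(R)$. As $F(\mu_t)\le q^t$, this proves (15).

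**Objective values.** When $\Sigma_0=(D/R)^2I$, the set $\mathcal E_0(R)$ is the stated ball. Suppose a point $y$ of the ball satisfies all the strict inequalities in the theorem. Then there is $s\in(e^{-t/R^2},1]$ with $F_i(y)+2L_iDs\le F_i(\mu_t)$ for all $i$.

Every point of $(1-s)y+s\,\mathcal E_0(R)$ lies in the ball and is within distance $2Ds$ of $y$. It therefore belongs to the set in (15). That set then has relative volume at least $s^d>e^{-dt/R^2}$, a contradiction. ∎

### C.5 Proof of Proposition 4.6

Let $J_i=\mathbb E_{p_t}F_i$. Since $2\nabla_\Sigma J_i=\nabla_\mu^2J_i$, the exact update is

$$\mu_{t+1}=\mu_t-\beta_t\Sigma_t\sum_i\lambda_i\nabla_\mu J_i,\qquad \Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\beta_t\sum_i\lambda_i\operatorname{Diag}(\nabla_\mu^2J_i),$$

where $\operatorname{Diag}$ keeps the diagonal entries. By symmetry, $\mu_t=(s_t,s_t)$ and $\Sigma_t=\sigma_t^2I$ for all $t$.

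We have $x_1-x_2\sim\mathcal N(0,2\sigma_t^2)$. The first term of $F_i$ therefore contributes zero to the gradient and $1/(\sqrt\pi\sigma_t)$ to each diagonal entry of the Hessian. The second term contributes gradient entries in $[-1,1]$ and non-negative diagonal entries. Hence $\sigma_t\le1$, $|s_{t+1}-s_t|\le\beta_t\sigma_t^2$, and

$$\sigma_{t+1}\le\sigma_t\Big(1+\frac{\beta_t\sigma_t}{\sqrt\pi}\Big)^{-1/2}\le\sigma_t-\frac{\beta_t\sigma_t^2}{4\sqrt\pi}.$$

The last step uses $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$. Summing gives $\sum_t\beta_t\sigma_t^2\le4\sqrt\pi<8$. Thus $s_t>2$, and $F_i(\mu_t)>3=F_i(0)+2$. ∎

### C.6 Proof of Proposition 4.7

In the plane, $P(\|z\|\le2)=1-e^{-2}>3/4$. Hence

$$\sqrt{q_i^0}\le\sqrt{1+h^2}+2h^2\le1+\tfrac52h^2.$$

Since $\|y\mp a\|\ge1\mp a^\top y$, the set $\mathcal D_0$ lies in the strip $|a^\top y|\le\frac52h^2$. Proposition 3.1(a) gives $\mathcal E_t(2/3)\subseteq\mathcal D_t\subseteq\mathcal D_0$. Therefore $(a^\top\Sigma_ta)^{1/2}\le\frac{15}4h^2$.

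For a diagonal matrix, $b^\top\Sigma_tb=a^\top\Sigma_ta$. The KL bound implies $r_t(\mu_{t+1})\le\sqrt2$. Consequently,

$$|b^\top(\mu_{t+1}-\mu_t)|\le\sqrt2\cdot\tfrac{15}4h^2\le6h^2.$$

For $t\le1/(12h)$, we obtain $b^\top\mu_t\ge h/2$. Projecting $\mu_t$ onto the line spanned by $a$ lowers both objectives by $(b^\top\mu_t)^2\ge h^2/4$. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma B.1

The functions $z_k$, $(z_k^2-1)/\sqrt2$ and $z_kz_l$ with $k<l$ are orthonormal and have mean zero. Bessel's inequality gives

$$\|g\|^2+\tfrac12\|H\|_F^2\le\operatorname{Var}(\mathbf 1_S)\le\tfrac14.$$

For $s\in[0,1]$, put $M=I+sB$ and $\tilde B=M^{-1/2}BM^{-1/2}$. Let $\ell_s(x)$ be the log-density of $\mathcal N(sw,M^{-1})$, and let $\mathbb E_s$ denote expectation under this law. Differentiation in $s$ gives

$$\ell_s'=w^\top M(x-sw)-\tfrac12(x-sw)^\top B(x-sw)+\tfrac12\operatorname{tr}\tilde B,$$

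$$\ell_s''=2w^\top B(x-sw)-w^\top Mw-\tfrac12\|\tilde B\|_F^2.$$

Since $\frac34I\preceq M\preceq\frac54I$,

$$\mathbb E_s(\ell_s')^2=w^\top Mw+\tfrac12\|\tilde B\|_F^2\le\tfrac54\|w\|^2+\tfrac89\|B\|_F^2.$$

The positive part of a centered Gaussian variable has mean at most half its standard deviation. Hence

$$\mathbb E_s(\ell_s'')_+\le\|M^{-1/2}Bw\|\le\tfrac1{\sqrt3}\big(\|w\|^2+\|B\|_F^2\big).$$

The function $\psi(s)=\mathbb E_s\mathbf 1_S$ therefore satisfies

$$\psi''(s)=\mathbb E_s\big[\mathbf 1_S\big((\ell_s')^2+\ell_s''\big)\big]\le2\big(\|w\|^2+\|B\|_F^2\big).$$

Also $\psi'(0)=g^\top w-\frac12\langle H,B\rangle$. Taylor's theorem completes the proof. ∎

### D.2 Proof of Lemma B.2

After whitening, the two laws are $\mathcal N(sy,(1-s)^2I)$ and $\mathcal N(0,I)$, with $\|y\|\le R$. The KL divergence of the first from the second is

$$\tfrac12\Big(s^2\|y\|^2+d\big[(1-s)^2-1-2\ln(1-s)\big]\Big)\le\tfrac12s^2(R^2+3d).$$

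By Pinsker's inequality, the total variation distance is at most $\frac s2\sqrt{R^2+3d}\le sR$. ∎

### D.3 Proof of Lemma B.3

Condition on the past and write $N=N_t$. Put $\tilde z=(1,z)\in\mathbb R^{d+1}$. For a measurable set $S$, define

$$M(S)=\mathbb E[\mathbf 1_S\,\tilde z\tilde z^\top],\qquad \hat M(S)=\frac1N\sum_j\mathbf 1_S(z_j)\,\tilde z_j\tilde z_j^\top.$$

**Fixed sets.** For a unit vector $w$, Cauchy–Schwarz gives $(w^\top\tilde z)^2\le1+s^2$ for a standard normal variable $s$. Thus $\mathbb E\exp((w^\top\tilde z)^2/4)\le e^{1/4}\sqrt2\le2$.

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). If $X_1,\dots,X_N$ are i.i.d. with $\mathbb Ee^{|X_1|/4}\le2$, then for $0<x\le1$ their average deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$. Here $c>0$ is an absolute constant.

The unit sphere of $\mathbb R^{d+1}$ has a $1/4$-net of at most $9^{d+1}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Hence, for a fixed set $S$ and $0<\alpha\le1$,

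$$\Pr\big[\|\hat M(S)-M(S)\|>\alpha\big]\le2\cdot9^{d+1}e^{-cN\alpha^2/4}.\tag{24}$$

Jensen's inequality, applied conditionally on $S$ to the same exponential moment, gives

$$\|M(S)\|\le4P(S)\ln\big(2/P(S)\big),\tag{25}$$

where the right side is read as zero if $P(S)=0$.

**The empirical threshold.** Fix $i$ and $\alpha\le1/100$, and regard $F_i$ as a function of $z$. Let $q^-$ and $q^+$ be its quantiles at levels $3/4-2\alpha$ and $3/4+2\alpha$, defined as in (3). Put $T=\{q^-<F_i\le q^+\}$.

If $q^+=q^-$, then $T$ is empty. Otherwise $q^+>\inf F_i$, so there is no atom at $q^+$ by Assumption 4.1. In both cases $P(T)\le4\alpha$.

Suppose that $\|\hat M(S)-M(S)\|\le\alpha$ for the four fixed sets

$$K_i^c,\qquad T,\qquad \{F_i<q^-\},\qquad \{F_i\le q^+\}.$$

The top-left entries of these matrices are the empirical and true probabilities of $S$. The last two sets thus have empirical probabilities below and above $3/4$, respectively. It follows that $q^-\le\hat q_i\le q^+$.

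The set $\hat S=\{F_i>\hat q_i\}$ and the set $K_i^c$ are therefore nested, and their difference lies in $T$. Since each $\tilde z_j\tilde z_j^\top$ is positive semi-definite, (25) gives

$$\|\hat M(\hat S)-M(K_i^c)\|\le\|\hat M(T)\|+\alpha\le\|M(T)\|+2\alpha\le18\alpha\ln(1/\alpha).$$

The vector $\hat g_i-g_i$ is an off-diagonal block of this error matrix. The matrix $\hat H_i-H_i$ is its lower-right block minus its top-left entry times $I$. Both errors are thus at most $36\alpha\ln(1/\alpha)$.

Choose $\alpha=c'/(R\ln R)$, with the absolute constant $c'>0$ so small that this bound is at most $\varepsilon$. By (24) and a union bound over $4m$ sets, the failure probability is at most $8m\,9^{d+1}e^{-cN\alpha^2/4}$. This is at most $\delta/(2(t+1)^2)$ when $C$ in (6) is large enough. ∎

### D.4 Proof of Lemma B.4

If no objective is active, then $v=0$ and $B=-\eta I$, and (a) and (c) are immediate. Otherwise, put $\nu_i=\beta_t\lambda_i/\tau_i$ for active $i$, and $W=\beta_t\bar H$. Then

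$$v=\sum_i\nu_i\hat g_i,\qquad W=\sum_i\nu_i\hat H_i,\qquad B=\kappa W-\eta I,$$

with $\sum_i\nu_i\tau_i=\beta_t\le1/100$ and $\sum_i\nu_i\le1/10$.

**(a)** Lemma B.1 and accuracy give $\|\hat g_i\|\le\frac12+\varepsilon\le1$ and $\|\hat H_i\|_F\le\frac1{\sqrt2}+\sqrt d\,\varepsilon\le1$. Hence $\|v\|\le1/10$ and

$$\|B\|_F\le\frac\kappa{10}+\eta\sqrt d\le\frac\kappa{10}+\frac\kappa{200}\le\frac\kappa9.$$

**(b)** Both rules in (10) give $\zeta\ge\eta$. By (8),

$$\|v\|^2+\frac\kappa2\|W\|_F^2=\beta_t^2\omega_t\le\frac\zeta{100}.$$

This bounds $\|v\|$. Since $2\eta d=\kappa/100$, it also gives

$$\|B\|_F^2\le2\kappa^2\|W\|_F^2+2\eta^2d\le\frac{4\kappa\zeta+\kappa\eta}{100}\le\frac{\kappa\zeta}{20}.$$

By (18), $d\|B\|_F^2\le\zeta/100$.

**(c)** For active $i$ we have $\operatorname{tr}H_i\ge1/10-d\varepsilon>0$. Hence $K_i\ne\mathbb R^d$, and Proposition 3.1 applies. The choice of constants gives

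$$\frac{2\Lambda}{\|y\|}\le\frac1{100d},\qquad 2\Phi(-\Lambda)\le e^{-\Lambda^2/2}=\frac1{100d}.$$

Inserting the estimates into (4), we obtain

$$u^\top\hat H_iu\le-\Lambda u^\top\hat g_i+\frac{\tau_i+1}{100d}+\varepsilon\Big(1+\Lambda+\frac1{100}\Big).$$

By (18), the last term is at most $2\Lambda\varepsilon=1/(1000d)$. Since $\tau_i\ge1/10$,

$$u^\top\hat H_iu\le-\Lambda u^\top\hat g_i+\frac{\tau_i}{5d}.$$

Multiply by $\kappa\nu_i$, sum over the active objectives, and subtract $\eta$. This gives

$$u^\top Bu\le-\kappa\Lambda\,u^\top v+\frac{\kappa\beta_t}{5d}-\eta\le-\frac2R\,u^\top v-\frac35\eta.\qquad∎$$
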